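\documentclass{article}

\usepackage{mdframed,amssymb,amsmath,amsthm}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\title{Choosy but Orderly: With a Common Damping Factor, Stable PageRank Networks Are Interval Graphs up to Boundedly Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the centrality games of Istrate and Bonchi\c{s} for $n$ agents who maximize their PageRank, with uniform jumps. Links are undirected, need mutual consent, and have vanishing cost. We prove the following about asymptotically pairwise stable networks, with constants that depend only on the damping factors.
\begin{itemize}
\item[-] With a common damping factor, every stable network becomes an \emph{interval graph} after boundedly many agents are removed.
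\item[-] In the same setting we characterize all limiting degree distributions at scale $\sqrt n$, and show that there are $2^{\Theta(\sqrt n)}$ stable networks up to isomorphism.
\item[-] A common factor is necessary. For any two distinct damping factors, some mixture of the two has a stable network with $\Omega(n^{1/4})$ disjoint induced four-cycles.
\end{itemize}
\end{abstract}

\section{Introduction}

Which networks survive when their members compete for central positions? Istrate and Bonchi\c{s} \cite{IB} studied this question in a version of the Jackson--Wolinsky model \cite{JW} with very cheap links. They described the stable networks for measures that obey simple axioms. Agents with \emph{increasing} centralities accept every link and form a complete graph. \emph{Degree homophilic} agents decide by comparing degrees, and form disjoint cliques of rapidly decreasing sizes.

PageRank is listed as increasing in \cite{IB}, on the basis of results for directed graphs \cite{Chien}. In undirected graphs, however, a new link can lower the PageRank of an endpoint \cite{AIP,BFV}. Whether it does depends on the whole network, and two agents need not rank potential partners in the same way. So the axiomatic results do not apply, and the three questions that guide \cite{IB} take the following form.

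\begin{mdframed}
\begin{itemize}
\item[1.] Does competition for PageRank force a combinatorial structure?
\item[2.] How varied are the stable networks, and how many are there?
\item[3.] Can their structure reveal that agents have different objectives?
\end{itemize}
\end{mdframed}

We answer these questions for uniform jumps and fixed damping factors. \textbf{Our main contribution is an exact ordering principle for a common damping factor.} Apart from boundedly many agents, everyone in a stable network can be given an interval of the line, so that two agents are linked precisely when their intervals meet.

An approximate version has a simple explanation. Each agent has a \emph{value}, her PageRank per link, and a \emph{standard}, which is roughly the least value she accepts in a partner. This says nothing about partners whose value is very close to the standard, and such near ties occur throughout the networks that we construct. The main work is to show that stability resolves all of them consistently.

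The results are organized as follows \textbf{(proofs not given in the text are in the Appendix)}. Theorem~\ref{interval} is the interval theorem. We use it to characterize the limiting degree distributions at scale $\sqrt n$ (Theorem~\ref{profile}) and to count stable networks (Theorem~\ref{count}), again for a common damping factor. Theorem~\ref{mix} shows that two damping factors, however close, can destroy the interval structure.

\section{Preliminaries}

Networks are simple undirected graphs on $n\ge3$ agents. We write $N(i)$ for the neighborhood of $i$ and $d_i$ for her degree. The \emph{weight} of a set $U$ of non-isolated agents is $w(U)=\sum_{k\in U}1/d_k$. For a vector $x$ we put $x(U)=\sum_{k\in U}x_k$.

An \emph{interval graph} is the intersection graph of a family of real intervals. It has no induced four-cycle. We use Fishburn's theorem \cite{Fishburn}: if an irreflexive relation $\prec$ on a finite set satisfies
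\begin{equation}\label{ferrers}
i\prec j'\ \text{ and }\ i'\prec j\quad\Longrightarrow\quad i\prec j\ \text{ or }\ i'\prec j',
\end{equation}
then there are intervals $I_v$ such that $u\prec v$ iff $I_u$ lies entirely to the left of $I_v$.

\begin{definition}
Let $0<\alpha<1$ and $\beta=1-\alpha$. Consider the walk that moves to a random neighbor with probability $\alpha$, and otherwise jumps to a uniformly random agent. From an isolated agent it always jumps. Its stationary distribution is \emph{PageRank with damping factor $\alpha$}.
\end{definition}

On the non-isolated agents let $A$ be the adjacency matrix, and put
\[
M=\mathrm{diag}(d)-\alpha A,\qquad x=\beta M^{-1}\mathbf 1,\qquad p_i=d_ix_i .
\]
Thus $p_i=\beta+\alpha\,x(N(i))$, and the $p_i$ have average $1$. We call $x_i$ the \emph{value} of $i$. The matrix $M^{-1}$ is nonnegative, and $x_i=\beta\sum_{t\ge0}\alpha^t\,\mathbb E_i[1/d_{X_t}]$ for the simple random walk $(X_t)$. Hence $\beta/d_i\le x_i\le1$ and $x_i>1/n$.

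If $k$ agents are isolated, the PageRank of $i$ is $p_i/(n-\alpha k)$, where $p_i=\beta$ for isolated $i$. So we may compare $p_i$ in place of PageRank whenever the set of isolated agents does not change.

Following Hopcroft and Sheldon \cite{HS}, let $h_{ki}$ be the probability that the walk started at $k$ reaches $i$ before its first jump. Then $h_{ii}=1$, and $d_kh_{ki}=\alpha\sum_{m\in N(k)}h_{mi}$ for $k\ne i$. Define
\[
\rho_i=\frac1{d_i}\sum_{k\in N(i)}h_{ki}\le\alpha,\qquad \tau_i=\rho_ix_i .
\]
We call $\tau_i$ the \emph{standard} of $i$. We have $Mh_{\cdot i}=d_i(1-\alpha\rho_i)e_i$. Multiplying by $x^{T}$ and by $\mathbf 1^{T}$ gives
\begin{equation}\label{sums}
\sum_k h_{ki}\le p_i/\beta,\qquad \sum_k d_kh_{ki}\le d_i/\beta .
\end{equation}
The first inequality implies
\begin{equation}\label{upper}
d_i\rho_i\le p_i/\beta-1,\qquad \tau_i\le x_i^2/\beta,\qquad h_{ki}\le \frac{p_i}{\beta d_k}\quad(k\ne i).
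\end{equation}
Since $h_{ki}\ge\alpha/d_k$ for $k\in N(i)$, we also have
\begin{equation}\label{lower}
\tau_i\ge\alpha\beta\,w(N(i))/d_i^2 .
\end{equation}
Two functions will recur:
\[
P(W)=\frac{\beta}{1-\alpha W},\qquad
\Lambda(W)=P(W)\Big(\frac{P(W)}\beta-1\Big)=\frac{\alpha W P(W)^2}{\beta}.
\]
Constants in asymptotic notation may always depend on the damping factors.

\section{Model and a Threshold Rule}

As in \cite{IB}, the utility of an agent is her centrality minus $c$ times her degree. A network is \emph{asymptotically pairwise stable} (an APSN) if it is pairwise stable for all sufficiently small $c>0$.

Say that $i$ \emph{wants} the link $ij$ if her centrality is strictly larger with it than without it, all other links being fixed. Then a network is an APSN iff its edges are exactly the links wanted by both endpoints. In the \emph{PageRank game} all agents maximize PageRank with the same $\alpha$. We study this game until Section~\ref{secmix}.

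An APSN has at most one isolated agent. Indeed, two isolated agents who link go from $\beta/(n-\alpha k)$ to $1/(n-\alpha k+2\alpha)$, which is larger because $n-\alpha k\ge\beta n>2\beta$. When proving necessary conditions we discard the isolated agent, if there is one. This affects none of our theorems.

The first lemma says exactly when a link is wanted.

\begin{lemma}\label{flip}
Let $i\ne j$ be non-isolated agents of any network. Put $\sigma=1$ if $ij$ is not an edge. Put $\sigma=-1$ if it is, and in that case assume $d_i,d_j\ge2$. Let $\xi=x_j/x_i$ and $h=h_{ji}$. Then $h<\xi$, and $i$ wants $ij$ iff
\begin{equation}\label{exact}
\theta\Big(\alpha-\xi-\sigma\,\frac{\xi-h}{d_i}\Big)<\alpha(\alpha-\rho_i).
\end{equation}
Here $\theta\in(0,\alpha]$ satisfies $\theta(1+\sigma R)=\alpha-h$ for a number $R\in[1/d_j,\,1/(\beta d_j)]$.
\end{lemma}

It yields an approximate threshold rule, which takes the place of an axiom.

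\begin{lemma}\label{rule}
Let $i\ne j$ be non-isolated agents of any network.
\begin{itemize}
\item[a).] If $ij$ is not an edge and $x_j\ge\tau_i$, then $i$ wants $ij$.
\item[b).] If $ij$ is an edge that $i$ wants, then $\tau_i<x_j+x_ih_{ji}<2x_j$.
\item[c).] If $ij$ is an edge, $d_i,d_j\ge2$ and $(1-1/d_i)x_j\ge\tau_i$, then $i$ wants $ij$.
\item[d).] If $ij$ is not an edge and $\big(1+\frac{(1+p_i)^2}{\beta^2d_i}\big)x_j\le\tau_i$, then $i$ does not want $ij$.
\end{itemize}
\end{lemma}

\begin{example}
For $\alpha=0.85$ the disjoint union $K_2+K_4$ is an APSN. A member of $K_2$ does not want a link to $K_4$, because \eqref{exact} then reads $\theta(\alpha-2/3)<0$.
\end{example}

\begin{definition}
In an APSN we write $i\prec j$, and say that $i$ \emph{refuses} $j$, if $i,j$ are not adjacent and $x_i>x_j$. We put $S(t)=\{v:x_v\ge t\}$.
\end{definition}

By Lemma~\ref{rule}(a), of two non-adjacent agents exactly one refuses the other, and she is the one who does not want the link. Moreover
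\begin{equation}\label{refuse}
i\prec j\quad\Longrightarrow\quad x_j<\tau_i\le\min\{\alpha x_i,\ x_i^2/\beta\}.
\end{equation}

\subsection{Coarse Estimates for Stable Networks}

\begin{lemma}\label{coarse}
The following hold in every APSN.
\begin{itemize}
\item[a).] $|S(t)|=O(1/t)$. In particular, $O(D)$ agents have degree at most $D$.
\item[b).] $p_v=\Theta(1)$ for every $v$. Hence $x_v=\Theta(1/d_v)$, $\tau_v=O(1/d_v^2)$, and $h_{kv}=O(1/d_k)$ for $k\neq v$.
\item[c).] If $i\prec j$ then $d_j=\Omega(d_i^2)$. If $ij$ is an edge then $\tau_i<(1+O(1/d_i))x_j$.
\end{itemize}
\end{lemma}

The next lemma describes a range of degrees that contains many agents.

\begin{lemma}\label{club}
Take a sequence of APSN and numbers $s\to\infty$ such that $\Omega(s)$ agents have degree $O(s)$. Let $T=\{k:s^{3/4}\le d_k\le s^{5/4}\}$, $W=w(T)$ and $P=P(W)$.
\begin{itemize}
\item[a).] $T$ is eventually a clique of size $\Theta(s)$, and $W\le1+o(1)$. Every agent with standard $O(1/s^2)$ has degree $\Omega(s)$.
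\item[b).] Uniformly in $U\subseteq T$ and $a\in T$,
\[
x(U)=P\,w(U)+o(1),\qquad \sum_{k\in U\setminus\{a\}}h_{ka}=\frac{\alpha P}\beta\,w(U)+o(1).
\]
\item[c).] Outside a set of weight $o(1)$, the agents $v\in T$ satisfy $p_v=P+o(1)$ and $d_v^2\tau_v=\Lambda(W)+o(1)$, uniformly. We call these agents \emph{typical}.
\end{itemize}
\end{lemma}

\section{A Common Damping Factor Yields Interval APSN}

\begin{theorem}\label{interval}
For every $\alpha\in(0,1)$ there are constants $C$ and $D_0$ with the following property. In every APSN of the PageRank game, at most $C$ agents have degree below $D_0$, and \textbf{the other agents induce an interval graph}. In fact, \eqref{ferrers} holds whenever $d_i,d_{i'}\ge D_0$.
\end{theorem}

If \eqref{ferrers} fails, two agents make opposite choices between the same two partners. Such a disagreement can only come from the different ways in which the partners return the walk to them. We show that this effect is too small.

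\begin{proof}
By Lemma~\ref{coarse}(a) and Fishburn's theorem it suffices to prove the last sentence. Suppose that no $D_0$ works. Then there is a sequence of APSN with
\[
i\prec j',\quad i'\prec j,\quad i\not\prec j,\quad i'\not\prec j',\qquad d_i,d_{i'}\to\infty .
\]
We pass to subsequences freely.

\medskip\noindent\textbf{Step 1: the choices are near ties.}
Since $i\not\prec j$, either $x_j\ge x_i$ or $ij$ is an edge. In both cases $\tau_i<2x_j$, by Lemma~\ref{rule}(b). Likewise $\tau_{i'}<2x_{j'}$. Together with \eqref{refuse} this gives
\[
x_{j'}<\tau_i<2x_j<2\tau_{i'}<4x_{j'} .
\]
Put $D=d_j$ and $s=\sqrt D$. By Lemma~\ref{coarse}, these quantities are all $\Theta(1/D)$, while $d_{j'}=\Theta(D)$ and $d_i,d_{i'}=O(s)$. So $D\to\infty$, and eventually $x_j<x_i$ and $x_{j'}<x_{i'}$. Hence $ij$ and $i'j'$ are edges. Lemma~\ref{coarse}(c) now replaces each factor $2$ by $1+o(1)$, so
\begin{equation}\label{tie}
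x_j\sim x_{j'}\sim\tau_i\sim\tau_{i'} .
\end{equation}

\noindent\textbf{Step 2: what a disagreement requires.}
Apply Lemma~\ref{flip} to the edge $ij$, which $i$ wants, and to the non-edge $ij'$, which she does not. Denote the parameters by $\xi,h,\theta$ and $\xi',h',\theta'$. Then
\[
\theta(\alpha-\xi)<\alpha(\alpha-\rho_i)\le\theta'(\alpha-\xi').
\]
We have $\theta\ge(\alpha-h)(1+1/d_j)$ and $\theta'\le(\alpha-h')/(1+1/d_{j'})$. Also $\xi,\xi'=o(1)$ and $h,h'=O(1/D)$. Therefore
\[
(\alpha-h)(\alpha-\xi)\Big(1+\frac1{d_j}\Big)\Big(1+\frac1{d_{j'}}\Big)<(\alpha-h')(\alpha-\xi').
\]
Expanding, and multiplying by $x_i/\alpha$, gives
\[
x_j-x_{j'}+x_i(h_{ji}-h_{j'i})>\alpha x_i\Big(\frac1{d_j}+\frac1{d_{j'}}\Big)-o(x_i/D).
\]
Add the corresponding inequality for $i'$, in which $j$ and $j'$ trade places. The terms $x_j-x_{j'}$ cancel. For $a\in\{i,i'\}$ define
\[
Z_a=\frac1{d_j}\sum_{k\in N(j)\setminus\{a\}}h_{ka}-\frac1{d_{j'}}\sum_{k\in N(j')\setminus\{a\}}h_{ka}.
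\]
Then $h_{ji}-h_{j'i}=\alpha(1/d_j+Z_i)$ and $h_{j'i'}-h_{ji'}=\alpha(1/d_{j'}-Z_{i'})$. The sum of the two inequalities becomes
\begin{equation}\label{key}
x_iZ_i-x_{i'}Z_{i'}>\frac{x_i}{d_{j'}}+\frac{x_{i'}}{d_j}-o\Big(\frac{x_i+x_{i'}}D\Big).
\end{equation}

\noindent\textbf{Step 3: many agents distinguish $j$ from $j'$.}
Let
\[
\Delta=\{k\in N(j):k\prec j'\},\qquad \Delta'=\{k\in N(j'):k\prec j\}.
\]
Thus $i\in\Delta$ and $i'\in\Delta'$. Members of these sets have degree $O(s)$. Any other member of the symmetric difference of $N(j)$ and $N(j')$ is $j$ or $j'$, or is refused by one of them and so has degree $\Omega(D^2)$. These other members have total weight $O(1/D)$. Hence
\begin{equation}\label{pdiff}
p_j-p_{j'}=\alpha\big(x(\Delta)-x(\Delta')\big)+o(1).
\end{equation}
By symmetry assume $w(\Delta)\ge w(\Delta')$.

Suppose that $w(\Delta)\to0$. Then $p_j-p_{j'}\to0$, so $d_j\sim d_{j'}$ by \eqref{tie}. The two sums in $Z_a$ are $O(1)$ by \eqref{sums}, and they differ by $o(1)$ because $h_{ka}=O(1/d_k)$. So $Z_a=o(1/D)$, contradicting \eqref{key}.

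We may therefore assume $w(\Delta)=\Omega(1)$. All neighbors of $j$ or $j'$ have standard $O(1/D)$, by Lemma~\ref{rule}(b). Members of $\Delta$ have value $\Omega(1/s)$, so $\Delta$ is a clique by \eqref{refuse}. For $k\in\Delta\setminus\{i\}$, inequality \eqref{lower} gives $\tau_k\ge\alpha\beta/(d_k^2d_i)$, and hence $d_k^2=\Omega(s)$. So the least degree in $\Delta$ tends to infinity, and $w(\Delta\setminus\{k\})=\Omega(1)$ for every $k\in\Delta$. A second use of \eqref{lower} gives $d_k=\Omega(s)$. Therefore $|\Delta|=\Omega(s)$.

\medskip\noindent\textbf{Step 4: a typical agent cannot disagree.}
Lemma~\ref{club} now applies, and we use its notation. By part (a), all neighbors of $j$ or $j'$ have degree $\Omega(s)$. In particular $\Delta,\Delta'\subseteq T$. Replace $i$ by a typical member of $\Delta$. She is adjacent to $j$ and refuses $j'$, so \eqref{tie} and \eqref{key} still hold. Both $x_i$ and $x_{i'}$ are $\Theta(1/s)$.

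Let $y=w(N(j)\cap T)$ and $y'=w(N(j')\cap T)$. Then $y-y'=w(\Delta)-w(\Delta')\ge0$. By the second bound in \eqref{sums}, agents of degree above $s^{5/4}$ contribute $o(1)$ to each sum in $Z_a$. So Lemma~\ref{club}(b) gives, for both choices of $a$,
\[
Z_a=Z+o(1/D),\qquad\text{where}\quad Z=\frac{\alpha P}\beta\Big(\frac y{d_j}-\frac{y'}{d_{j'}}\Big).
\]
The same lemma and \eqref{pdiff} give $p_j-p_{j'}=\alpha P(y-y')+o(1)$ and $p_j\ge\alpha Py-o(1)$. Hence
\[
yp_{j'}-y'p_j=(y-y')(p_j-\alpha Py)+o(1)\ge-o(1).
\]
Now use $1/d_j=x_j/p_j$, $1/d_{j'}=x_{j'}/p_{j'}$ and \eqref{tie}. Since also $y\le W$, we get
\begin{equation}\label{Z}
-o(1/D)\le Z\le\frac{\alpha W}{1-\alpha W}\cdot\frac1{d_j}.
\end{equation}

As $i$ is typical, $\tau_i=(\alpha W/\beta+o(1))x_i^2$. On the other hand $\tau_i\sim\tau_{i'}\le x_{i'}^2/\beta$. So $x_{i'}/x_i\ge\sqrt{\alpha W}-o(1)\ge\alpha W-o(1)$. Since $1-\alpha W\ge\beta-o(1)$, this can be written as
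\[
(x_i-x_{i'})\,\frac{\alpha W}{1-\alpha W}\le x_{i'}+o(x_i).
\]
Use the upper bound in \eqref{Z} if $x_i\ge x_{i'}$, and the lower bound otherwise. In both cases
\[
x_iZ_i-x_{i'}Z_{i'}\le x_{i'}/d_j+o(x_i/D).
\]
This contradicts \eqref{key}, because $x_i/d_{j'}=\Theta(x_i/D)$.
\end{proof}

\begin{corollary}\label{nested}
In an APSN, for every $t$, the sets $N(v)\setminus S(t)$ with $v\in S(t)$ and $d_v\ge D_0$ form a chain under inclusion.
\end{corollary}
\begin{proof}
A member of $S(t)$ refuses all her non-neighbors outside $S(t)$. So two incomparable sets would violate \eqref{ferrers}.
\end{proof}

\section{Degree Profiles and the Number of APSN}

Call $S(\sqrt{\beta/n})$ the \emph{periphery} of an APSN, and its complement the \emph{core}. All values exceed $1/n$, so the core is a clique by \eqref{refuse}. By Lemma~\ref{coarse} the periphery has $O(\sqrt n)$ members, each of degree $O(\sqrt n)$. For large $n$ it therefore consists of the agents of degree below $n/2$. By Corollary~\ref{nested}, the degrees of these agents essentially determine how they attach to the core. We now find out which degrees can occur.

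\begin{definition}
The \emph{profile} of a network is the measure that places mass $1/\sqrt n$ at the point $d_v/\sqrt n$, for every agent $v$ with $d_v<n/2$.

Let $\mu$ be a measure of finite total mass $q>0$ with compact support in $(0,\infty)$. Put $d\nu(\delta)=d\mu(\delta)/\delta$, let $W$ be the total mass of $\nu$, and let
\[
\psi(\delta)=\frac{\Lambda(W)/\delta^2-1}{\alpha P(W)}.
\]
We call $\mu$ \emph{admissible} if its support lies in $[q,\infty)$, so that $W\le 1$, and every $\delta$ in the support satisfies
\begin{equation}\label{adm}
\nu\big((\delta,\infty)\big)\le\psi(\delta),\qquad\text{and}\qquad \psi(\delta)\le\nu\big([\delta,\infty)\big)\ \text{ if }\delta>q .
\end{equation}
The zero measure is also admissible.
\end{definition}

\begin{theorem}\label{profile}
Fix $\alpha\in(0,1)$. A measure is a weak limit, as $n\to\infty$, of profiles of APSN of the PageRank game \textbf{if and only if} it is admissible.
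\end{theorem}

The first inequality in \eqref{adm} says that an agent of degree $\delta\sqrt n$ refuses the best core agent she is not linked to. The second says that she keeps the worst one she is linked to.

\begin{observation}
On an open interval that lies in the support and has no atoms, both inequalities are equalities. There $\mu$ has density $(2WP(W)/\beta)\,\delta^{-2}$. So wherever degrees are spread continuously they follow a power law with exponent $2$, though only over a bounded range. This case occurs: take $W=1/2$ and $\nu([\delta,\infty))=\psi(\delta)$ on the range where $0\le\psi\le1/2$.
\end{observation}

An increasing centrality has a single APSN \cite{IB}. For PageRank we have:

\begin{theorem}\label{count}
For fixed $\alpha\in(0,1)$ and $n\to\infty$, the PageRank game has $2^{\Theta(\sqrt n)}$ APSN up to isomorphism. The same estimate holds for connected APSN.
\end{theorem}

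\section{Mixtures of Damping Factors: Disorder and Inference}\label{secmix}

Now let each agent evaluate her PageRank with her own damping factor. Lemmas~\ref{flip} and~\ref{rule} still describe each agent's decisions, but Theorem~\ref{interval} fails.

\begin{theorem}\label{mix}
Let $0<\alpha_1<\alpha_2<1$. For all large $n$, the factors $\alpha_1,\alpha_2$ can be assigned to $n$ agents so that some APSN has $\Omega(n^{1/4})$ vertex-disjoint induced four-cycles.
\end{theorem}

This gives a one-sided test for heterogeneity. By Theorem~\ref{interval}, a family of stable networks with unboundedly many disjoint induced four-cycles cannot come from any single fixed damping factor. By Theorem~\ref{mix}, an arbitrarily small difference between two factors can produce such a family.

\section{Related Literature}

The model and the notion of APSN are due to Istrate and Bonchi\c{s} \cite{IB}. Lemma~\ref{coarse}(c) is a one-sided analogue of the quadratic degree homophily that they prove for game-theoretic centrality.

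The closest work on our game is by Avis, Iwama and Paku \cite{AIP}. They give algorithms for verifying equilibria of undirected PageRank games. Their add-delete model lets an agent drop several links and add one with consent. They show that only complete graphs are equilibria of this model for all damping factors at once. They also show that two non-neighbors exchanged by an automorphism both gain by linking. Directed PageRank games, where links need no consent, are studied in \cite{HS,CCCF}.

Boldi, Furia and Vigna \cite{BFV} study the failure of monotonicity in undirected graphs. Boldi, D'Ascenzo, Furia and Vigna \cite{BDFV} prove that a new edge raises the PageRank of at least one endpoint, and describe the gaining endpoint through the PageRank flow along the edge. Lemma~\ref{rule}(a) is a statement of the same kind. The expression of PageRank through hitting probabilities, from which the proof of Lemma~\ref{flip} starts, comes from \cite{HS}. PageRank divided by degree is also used in \cite{HHL}.

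Ordered architectures arise in other models. K\"onig, Tessone and Zenou \cite{KTZ} obtain nested split graphs from a dynamic model based on Bonacich centrality. Arieli et al.\ \cite{Arieli} obtain core--periphery networks when agents sponsor links unilaterally and maximize weighted walk counts. Sadler and Golub \cite{SG} obtain nested neighborhoods or overlapping cliques when linking incentives are consistent and aligned. That is an ordering hypothesis on incentives, whereas in Theorem~\ref{interval} the ordering is the conclusion.

\section{Conclusions and Possible Extensions}

With uniform jumps and a common damping factor, competition for PageRank yields many stable networks, and each is an interval graph up to boundedly many agents. Several questions remain.

\noindent\textbf{Exceptional agents: } Our proof gives no explicit value for $D_0$. We do not know whether any agents need to be removed at all.

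\noindent\textbf{Stronger deviations: } Our constructions are stable against changes of one link. We have not determined which of them survive the deviations allowed in \cite{AIP}.

\noindent\textbf{Personalized jumps: } All our estimates use uniform jumps. Which other jump distributions preserve the interval structure?

\noindent\textbf{Dynamics: } Which admissible profiles are reached by random improving moves?

\begin{thebibliography}{99}
\bibitem{Arieli} I.~Arieli, J.~Correia-da-Silva, W.~Hann-Caruthers, A.~Rubinchik. Strategic centrality and the emergence of core-periphery networks. arXiv:2609.02357, 2026.
\bibitem{AIP} D.~Avis, K.~Iwama, D.~Paku. Reputation games for undirected graphs. \emph{Discrete Applied Mathematics}, 2014. arXiv:1205.6683.
\bibitem{BDFV} P.~Boldi, D.~D'Ascenzo, F.~Furia, S.~Vigna. Semi-monotonicity for spectral centrality measures. arXiv:2609.24683, 2026.
\bibitem{BFV} P.~Boldi, F.~Furia, S.~Vigna. Monotonicity in undirected networks. arXiv:2207.06218, 2022.
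\bibitem{CCCF} C.~Catalano, M.~Castaldo, G.~Como, F.~Fagnani. On a network centrality maximization game. \emph{Mathematics of Operations Research}, 2025.
\bibitem{Chien} S.~Chien, C.~Dwork, R.~Kumar, D.~Simon, D.~Sivakumar. Link evolution: analysis and algorithms. \emph{Internet Mathematics}, 2004.
\bibitem{Fishburn} P.~Fishburn. Intransitive indifference with unequal indifference intervals. \emph{Journal of Mathematical Psychology}, 1970.
\bibitem{HHL} F.~Henning, R.~van der Hofstad, N.~Litvak. Power-law hypothesis for PageRank on undirected graphs. arXiv:2407.13730, 2024.
\bibitem{HS} J.~Hopcroft, D.~Sheldon. Network reputation games. Technical report, Cornell University, 2008.
\bibitem{IB} G.~Istrate, C.~Bonchi\c{s}. Being central on the cheap: stability in heterogeneous multiagent centrality games. arXiv:2011.13163, 2020.
\bibitem{JW} M.~Jackson, A.~Wolinsky. A strategic model of social and economic networks. \emph{Journal of Economic Theory}, 1996.
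\bibitem{KTZ} M.~K\"onig, C.~Tessone, Y.~Zenou. Nestedness in networks: a theoretical model and some applications. \emph{Theoretical Economics}, 2014.
\bibitem{SG} E.~Sadler, B.~Golub. Games on endogenous networks. arXiv:2102.01587, 2021.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix: Deferred Proofs}

\section{Proof of Lemma~\ref{flip}}

Write $d=d_i$, $p=p_i$, $\rho=\rho_i$. Let $G$ be the inverse of the matrix obtained from $M$ by deleting row and column $i$, and put $R=G_{jj}$. The number $d_jR$ is the expected number of visits to $j$, starting from $j$, before the walk jumps or reaches $i$. So $1\le d_jR\le1/\beta$.

The vector $f=(h_{ki})_{k\ne i}$ equals $\alpha G\mathbf 1_{N(i)}$. Put $z=\beta G\mathbf 1>0$. The rows $k\ne i$ of $Mx=\beta\mathbf 1$ give $x_k=f_kx_i+z_k$. In particular $z_j=(\xi-h)x_i$, so $h<\xi$. This part needs no assumption on degrees. Row $i$ and the symmetry of $G$ give $x_i=u/a$, where
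\[
u=\beta\Big(1+\sum_{k\ne i}f_k\Big),\qquad a=d-\alpha f(N(i))=d(1-\alpha\rho).
\]

Mark quantities after the flip with a star. The flip adds $\sigma e_je_j^{T}$ to $G^{-1}$ and $\sigma e_j$ to $\mathbf 1_{N(i)}$. Hence $f^*=f+\sigma\theta Ge_j$, where $\theta=\alpha-f_j^*\le\alpha$. Coordinate $j$ gives $\theta(1+\sigma R)=\alpha-h$. In whichever of the two networks lacks $ij$, the hitting probability from $j$ is at most $\alpha^2$. So $\theta>0$ for both signs of $\sigma$. Substitution gives
\[
u^*=u+\sigma\theta z_j,\qquad a^*=a+\sigma\big(1-\alpha^2+\theta(\alpha-h)\big).
\]
Using $p_i^*=(d+\sigma)u^*/a^*$, $pa=du$ and $u=p(1-\alpha\rho)$, we obtain
\begin{align*}
\sigma a^*(p_i^*-p)&=u+(d+\sigma)\theta z_j-p\big(1-\alpha^2+\theta(\alpha-h)\big)\\
&=p\Big[\alpha(\alpha-\rho)-\theta\Big(\alpha-\xi-\sigma\frac{\xi-h}d\Big)\Big].
\end{align*}
Since $a^*>0$, agent $i$ wants the link iff this is positive. \qed

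\section{Proof of Lemma~\ref{rule}}

Let $B$ be the expression that multiplies $\theta$ in \eqref{exact}. Since $0<\theta\le\alpha$ and $\rho_i\le\alpha$, the link is wanted whenever $B<\alpha-\rho_i$. In (a) we have $B<\alpha-\xi\le\alpha-\rho_i$. In (c) we have $h>0$, so $B<\alpha-\xi(1-1/d_i)\le\alpha-\rho_i$.

For (b), as $h<\xi$, it is enough to show $\xi+h>\rho_i$. This is clear if $\xi\ge\alpha$. It is also clear if $d_i=1$, since then $h=\rho_i$, and if $d_j=1$, since then $h=\alpha$. Otherwise $\theta\ge\alpha-h$ and $B>\alpha-\xi>0$. So $(\alpha-h)(\alpha-\xi)<\alpha(\alpha-\rho_i)$, and the claim follows by expanding.

For (d), inequality \eqref{upper} and $1/d_j\le x_j/\beta$ give
\[
h+R\le\frac{p_i+1}{\beta d_j}\le\xi\,\frac{p_i(p_i+1)}{\beta^2d_i}.
\]
So the hypothesis implies $\xi(1+1/d_i)+h+R\le\rho_i$. Now $\theta\ge\alpha-h-R\ge0$ and $B\ge\alpha-\xi(1+1/d_i)\ge0$. Multiplying gives $\theta B\ge\alpha(\alpha-\rho_i)$. \qed

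\section{Proof of Lemma~\ref{coarse}}

The equation for $p_v$ can be written as
\begin{equation}\label{flow}
\beta(p_v-1)=\alpha\sum_{k\in N(v)}(x_k-x_v).
\end{equation}
Sum it over $S(t)$. Edges inside $S(t)$ cancel and edges leaving it contribute negatively, so $p(S(t))\le|S(t)|$. Hence at least half of the members of $S(t)$ have degree at most $2/t$.

(a) By \eqref{refuse}, each set $\{v:\alpha^{k+1}<x_v\le\alpha^k\}$ is a clique. It thus has at most $2/t+1$ members of degree at most $2/t$. For $t\ge\beta/4$ the set $S(t)$ meets boundedly many of these cliques, so $|S(t)|=O(1)$.

For $t<\beta/4$ put $t'=\sqrt{\beta t}>2t$. By \eqref{refuse}, $S(t)\setminus S(t')$ is a clique. If it contains more than half of $S(t)$, it has a member of degree at most $2/t$, and so $|S(t)|\le6/t$. Otherwise $|S(t)|\le2|S(t')|$. Thus $t|S(t)|\le\max\{6,\ t'|S(t')|\}$, and iteration gives $|S(t)|=O(1/t)$. Agents of degree at most $D$ lie in $S(\beta/D)$.

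(b) We have $p_v\ge\beta$. For the upper bound we estimate the sum in \eqref{flow}. Neighbors with $x_k<2x_v$ contribute at most $x_v|S(x_v)|=O(1)$. Let $Q$ be the set of the other neighbors, and suppose $m=|Q|\ge1$. Every neighbor of $v$ has standard below $2x_v$, by Lemma~\ref{rule}(b). So $Q$ is a clique by \eqref{refuse}, and its members have degree at least $m$. Separating the values below $1/m$ from the rest gives
\[
x(Q)\le1+p(S(1/m))/m\le1+|S(1/m)|/m=O(1).
\]
Hence $p_v=O(1)$. The other claims follow from \eqref{upper}.

(c) Combine (b) with \eqref{refuse} and with Lemma~\ref{rule}(b). \qed

\section{Proof of Lemma~\ref{club}}

(a) The set $T$ is a clique by Lemma~\ref{coarse}(c), since $s^{5/4}=o(s^{3/2})$. Only $O(s^{3/4})$ agents have degree below $s^{3/4}$, so $T$ has $\Omega(s)$ members of degree $O(s)$. Hence $|T|=\Theta(s)$. All degrees in $T$ are at least $|T|-1$, so $W\le1+o(1)$.

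Suppose $\tau_k=O(1/s^2)$ and $d_k<s^{3/4}$. Then $x_m>\tau_k$ and $x_k>\tau_m$ for every $m\in T$. So $k$ is adjacent to all of $T$, which is impossible. Thus $k\in T$ or $d_k>s^{5/4}$, and in both cases $d_k=\Omega(s)$.

(b) For $k\in T$ put $\lambda_k=w(N(k)\setminus T)$. We claim that
\begin{equation}\label{leak}
\sum_{k\in T}\lambda_k/d_k=O(s^{-1/4}).
\end{equation}
Indeed, each of the $O(s^{3/4})$ agents of degree below $s^{3/4}$ contributes $O(1/s)$ to the sum. Agents of degree above $s^{5/4}$ contribute at most $|T|s^{-5/4}$ in total.

Let $P^*=\beta+\alpha x(T)$. For $k\in T$ we have $p_k=P^*+O(\lambda_k+1/s)$. Divide by $d_k$ and sum over $U$. By \eqref{leak}, $x(U)=P^*w(U)+o(1)$. The case $U=T$ gives $P^*=\beta+\alpha WP^*+o(1)$, so $P^*=P+o(1)$.

Similarly let $\Gamma=\alpha\sum_{m\in T}h_{ma}$. For $k\in T\setminus\{a\}$ we have $d_kh_{ka}=\Gamma+O(\lambda_k+1/s)$. So $\sum_{k\in U\setminus\{a\}}h_{ka}=\Gamma w(U)+o(1)$. The case $U=T$ gives $\Gamma=\alpha+\alpha W\Gamma+o(1)$, so $\Gamma=\alpha P/\beta+o(1)$.

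(c) By \eqref{leak}, the agents with $\lambda_v>s^{-1/8}$ have weight $o(1)$. For the others $p_v=P+o(1)$. For them, \eqref{upper} gives $d_v\rho_v\le P/\beta-1+o(1)$, and (b) gives $d_v\rho_v\ge\alpha PW/\beta-o(1)$. The two bounds agree, and $d_v^2\tau_v=p_vd_v\rho_v$. \qed

\section{Layered Networks}

All our constructions have the following form. Let $r\in\{1,2\}$ and $s_t=n^{2^{-t}}$. A network is \emph{layered} if its agents are partitioned into cliques $Q_0,\dots,Q_r$ such that:
\begin{itemize}
\item[-] $|Q_t|$ and all degrees in $Q_t$ are $\Theta(s_t)$;
\item[-] every other edge joins consecutive layers;
\item[-] for $t<r$, only $O(s_{t+1})$ members of $Q_t$ have a neighbor in $Q_{t+1}$.
\end{itemize}
Put $W_t=w(Q_t)\le1+O(1/s_t)$ and $P_t=P(W_t)$. Note that $W_0$ and $P_0$ are $1+O(1/s_1)$. For $v\in Q_t$ with $t<r$ put $y_v=w(N(v)\cap Q_{t+1})$. In the last layer $y_v=0$, and terms containing $y_v$ are omitted.

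\begin{lemma}\label{layer}
In a layered network, every $v\in Q_t$ satisfies
\[
p_v=P_t+\alpha P_{t+1}y_v+O(1/s_r),\qquad
\Lambda(W_t)-O(1/s_r)\le d_v^2\tau_v\le p_v\Big(\frac{p_v}\beta-1\Big).
\]
In particular $d_v^2\tau_v=\Lambda(W_t)+O(1/s_r)$ if $y_v=0$.

Moreover, for a suitable constant $C_1$ and large $n$, the following condition makes the network an APSN. For all $t\ge1$, $v\in Q_t$ and $j\in Q_{t-1}$, the ratio $x_j/\tau_v$, computed with the damping factor of $v$, is at least $1+C_1/s_t$ if $vj$ is an edge, and at most $1-C_1/s_t$ otherwise.

The constants depend only on the damping factors and on the constants in the definition of a layered network.
\end{lemma}

\begin{proof}
Let $\tilde x_v=(P_t+\alpha P_{t+1}y_v)/d_v$. Up to errors $O(1/s_r)$, the sums of $\tilde x$ over the neighbors of $v$ in $Q_{t-1}$, $Q_t$ and $Q_{t+1}$ are $0$, $P_tW_t$ and $P_{t+1}y_v$. Hence
\[
(M\tilde x)_v=P_t(1-\alpha W_t)+O(1/s_r)=\beta+O(1/s_r).
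\]
Since $M^{-1}\ge0$, we get $\tilde x_v=(1+O(1/s_r))x_v$. This gives the formula for $p_v$.

The upper bound on $\tau_v$ follows from \eqref{upper}. For the lower bound let $m$ be the minimum of $d_kh_{kv}$ over $k\in Q_t\setminus\{v\}$, and let $W'=W_t-2/(|Q_t|-1)$. The equation for $h_{kv}$ at the minimizer gives $m\ge\alpha(1+mW')$. So $d_v\rho_v\ge mW'\ge\alpha W'/(1-\alpha W')$. Now multiply by $p_v\ge P_t-O(1/s_r)$.

In particular $x_v=\Theta(1/s_t)$ and $\tau_v=\Theta(1/s_t^2)$. By Lemma~\ref{rule}(c), $v$ wants all her edges to $Q_t\cup Q_{t+1}$. By Lemma~\ref{rule}(d), no member of $Q_2$ wants a link to $Q_0$. The stated condition and Lemma~\ref{rule}(c,d) settle all remaining decisions.
\end{proof}

\section{Proof of Theorem~\ref{profile}}

Put $s=\sqrt n$. The zero measure is the profile of $K_n$, which is an APSN for large $n$ by Lemma~\ref{rule}(c). So let $\mu\ne0$.

\medskip\noindent\textbf{Necessity.}
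Suppose that profiles of APSN converge to $\mu$. Their masses and supports are uniformly bounded, so $\mu$ has compact support and the masses converge to its mass $q$. Lemma~\ref{club} applies, and $T$ is the periphery minus $o(s)$ agents. As $T$ is a clique of size $(q+o(1))s$, the support of $\mu$ lies in $[q,\infty)$. The measures with mass $1/d_v$ at $d_v/s$, for $v\in T$, converge to $\nu$. In particular $w(T)\to W$. Write $P=P(W)$.

Let $j$ be a core agent. Her neighbors have standard $O(1/s^2)$, so by Lemma~\ref{club}(a) they lie in $T$ or in the core. The sum of $p$ over the core is $n-O(s)$, and core degrees are $n-O(s)$. So the total value of the core is $1+o(1)$. With $y_j=w(N(j)\cap T)$, Lemma~\ref{club}(b) gives
\[
nx_j=1+\alpha Py_j+o(1).
\]
Given $\delta$ in the support of $\mu$, choose typical agents $v$ with $d_v/s\to\delta$. Then
\[
n\tau_v\to\Lambda(W)/\delta^2=1+\alpha P\psi(\delta).
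\]

Every $u\in T$ has $d_u-qs+o(s)$ core neighbors, and these neighborhoods are nested by Corollary~\ref{nested}. Fix $\epsilon>0$. Some core agent $j$ is then adjacent to all $u\in T$ with $d_u>(\delta+\epsilon)s$, but not to $v$. Since $x_j<\tau_v$, we get $\nu((\delta+\epsilon,\infty))\le\psi(\delta)$.

If $\delta>q$, then $v$ also has a core neighbor $j$ that is adjacent to no $u\in T$ with $d_u<(\delta-\epsilon)s$. Lemma~\ref{coarse}(c) gives $\psi(\delta)\le\nu([\delta-\epsilon,\infty))$. Letting $\epsilon\to0$ proves \eqref{adm}.

\medskip\noindent\textbf{Sufficiency.}
The set of limits of profiles is closed, so we may approximate $\mu$. We only move the mass of $\nu$. This leaves $W$, $P=P(W)$ and the decreasing function $\psi$ unchanged.

Suppose $\nu$ consists of atoms $\delta_1>\dots>\delta_m$ with masses $w_1,\dots,w_m$. Put $Y_l=w_1+\dots+w_l$ and $Y_0=0$. Then $q=\sum_l w_l\delta_l$, and admissibility means
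\begin{equation}\label{stair}
\delta_m\ge q,\qquad Y_{l-1}\le\psi(\delta_l)\ \text{ for all } l,\qquad \psi(\delta_l)\le Y_l\ \text{ if }\delta_l>q .
\end{equation}
Call such a measure \emph{strict} if these inequalities for $\psi$ are all strict.

\emph{Strict measures are limits.} Let $Q_1$ be a clique with $m$ classes, of sizes $\lfloor w_l\delta_ls\rfloor$. Let the remaining agents form a clique $Q_0$. Join class $l$ to the first $\lfloor(\delta_l-q)s\rfloor$ members of $Q_0$. This network is layered, and its profile tends to $\mu$. Each $j\in Q_0$ is adjacent to exactly the classes $1,\dots,l(j)$, for some $l(j)\ge0$. By Lemma~\ref{layer}, for $v$ in class $l$,
\[
nx_j=1+\alpha PY_{l(j)}+o(1),\qquad n\tau_v=1+\alpha P\psi(\delta_l)+o(1).
\]
Strictness gives the stability condition of that lemma.

\emph{Finitely supported admissible measures are limits of strict ones.} Move each atom $\delta_l>q$ slightly, so that $Y_{l-1}<\psi(\delta_l)<Y_l$. If $\delta_m>q$ we are done. If $m=1$ and $\delta_1=q$, then $w_1=1$, and it suffices to decrease $\delta_1$ slightly. If $m\ge2$ and $\delta_m=q$, then $w_m<1$, and we move the last atom to
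\begin{equation}\label{last}
q'=\frac{1}{1-w_m}\sum_{l<m}w_l\delta_l ,
\end{equation}
computed from the new positions. Then $q'$ is also the new mass of $\mu$. It remains to ensure $\psi(q')>Y_{m-1}$. If $\psi(q)>Y_{m-1}$, this holds by continuity. If $\psi(q)=Y_{m-1}$, then originally $\psi(\delta_{m-1})<Y_{m-1}$. So we may move $\delta_{m-1}$ downwards, and the earlier atoms by much less. Then $q'<q$, as required.

\emph{Admissible measures are limits of finitely supported admissible ones.} Let $\mu$ have infinite support. Cut $[q,\infty)$ into intervals $[q+k\epsilon,q+(k+1)\epsilon)$. Move the $\nu$-mass of each interval to the least support point in that interval. This lowers the mass of $\mu$ by at most $\epsilon$. By \eqref{adm}, each resulting atom $\delta_l>q$ has $Y_{l-1}\le\psi(\delta_l)\le Y_l$.

If the last atom is at $q$, move it to the point $q'$ of \eqref{last}. As $1-w_m$ stays bounded away from $0$ when $\epsilon\to0$, we have $q-O(\epsilon)\le q'\le q$. Thus $\psi(q')\ge\psi(q)\ge Y_{m-1}$. In both cases the new measure satisfies \eqref{stair}, and it tends to $\mu$ as $\epsilon\to0$. \qed

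\section{Proof of Theorem~\ref{count}}

\textbf{Upper bound.}
Remove the agents of degree below $D_0$. They can be restored in $n^{O(1)}$ ways. There are at most $n^2$ choices for the sizes of the remaining core and periphery. By Corollary~\ref{nested}, after relabeling, the edges between them are described by a nonincreasing sequence of $O(\sqrt n)$ integers of size $O(\sqrt n)$. There are $2^{O(\sqrt n)}$ such sequences.

The core is a clique, so it remains to describe the graph on the periphery $S(t)$, where $t=\sqrt{\beta/n}$. Let $S'=S(\sqrt{\beta t})$. By \eqref{refuse}, $S(t)\setminus S'$ is a clique. The set $S'$ has $O(n^{1/4})$ members, each of degree $O(n^{1/4})$. By Corollary~\ref{nested}, the set $S''$ of their neighbors in $S(t)\setminus S'$ also has size $O(n^{1/4})$. There are $2^{O(\sqrt n)}$ choices for the subsets $S',S''$ of the periphery, and $2^{O(\sqrt n)}$ graphs on $S'\cup S''$.

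\medskip\noindent\textbf{Lower bound.}
Put $s=\sqrt n$. Take $P$, $\Lambda$ and $\psi$ at $W=1/2$, and let $L=s\sqrt\Lambda$. For $0\le Y\le1/2$ we have
\[
s\psi^{-1}(Y)=L/\sqrt{1+\alpha PY}\in[0.81L,\,L].
\]
Fix a large integer $b$, and let $n$ be large in terms of $b$. The implied constants below do not depend on $b$.

Put $m=\lfloor L/(20b)\rfloor$. For a word $(n_1,\dots,n_m)\in\{b,2b\}^m$ define $Y_0=0$ and
\[
D_l=\Big\lfloor s\,\psi^{-1}\Big(Y_{l-1}+\frac b{2L}\Big)\Big\rfloor,\qquad Y_l=Y_{l-1}+\frac{n_l}{D_l}\qquad(1\le l\le m).
\]
By induction $0.8L\le D_l\le L$ and $Y_l\le 2bl/(0.8L)\le1/8$. Rounding changes $\psi$ by $O(1/s)$, and $Y_l-Y_{l-1}\ge b/L$. So for large $b$,
\begin{equation}\label{margin}
Y_{l-1}+\frac b{3L}<\psi(D_l/s)<Y_l-\frac b{3L}.
\end{equation}
In particular $D_1>\dots>D_m$.

Let $E=\sum_l n_l$, so that $L/40\le E\le L/10$. Take a clique $Q_1$ of size $k=\lceil E/(1/2+Y_m)\rceil$. Then $E<k\le L/5+1$. Let the other agents form a clique $Q_0$. Choose disjoint classes of sizes $n_1,\dots,n_m$ in $Q_1$, and join class $l$ to the first $D_l-k+1$ members of $Q_0$. Members of class $l$ then have degree $D_l$. The network is connected and layered, and
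\[
W_1=Y_m+\frac{k-E}{k-1}=\frac12+O(1/s).
\]

Let $j\in Q_0$ be adjacent to exactly the classes $1,\dots,l(j)$, and let $v\in Q_1$. Lemma~\ref{layer} gives
\[
nx_j=1+\alpha PY_{l(j)}+O(1/s),\qquad n\tau_v=1+\alpha P\psi(d_v/s)+O(1/s).
\]
For members of the classes, \eqref{margin} gives the stability condition once $b$ is large. The other members of $Q_1$ have degree at most $L/5$. They have $n\tau_v\ge25-o(1)$ and no neighbor in $Q_0$, so the condition holds for them too.

Thus every word gives a connected APSN. The degree sequence determines the word, so these $2^m$ networks are pairwise non-isomorphic. As $b$ is fixed, their number is exponential in $\sqrt n$. \qed

\section{Proof of Theorem~\ref{mix}}

The function $(1-\alpha^2)/\alpha$ is decreasing, so we can choose $\kappa$ with
\begin{equation}\label{kappa}
\max\Big\{\frac{1-\alpha_1}{\alpha_1},\ \frac{1-\alpha_2^2}{\alpha_2}\Big\}<\kappa<\frac{1-\alpha_1^2}{\alpha_1}.
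\end{equation}
Let $\varphi(\alpha)=\alpha(1-\alpha)/(1-\alpha W)$. As $W\to1$ this tends to $\alpha$, so we can fix $W\in(0,1)$ with $\varphi(\alpha_1)<\varphi(\alpha_2)$. Let $\epsilon>0$ be a small constant, and put
\[
\eta=\epsilon\,\frac{\varphi(\alpha_1)+\varphi(\alpha_2)}2,\qquad s=\lfloor\sqrt{n/\kappa}\rfloor .
\]

For a damping factor $\alpha$ write $\bar P=P(1/(1+\eta))$, and define
\[
V_0=\frac{\bar P}{1+\eta},\qquad V_1=\bar P+\epsilon\alpha P(W),\qquad V_2=\frac{\bar P+2\epsilon\alpha P(W)}{1+\eta}.
\]
Clearly $V_0<V_1$ and $V_0<V_2$. Since $\bar P=1+O(\epsilon)$ and $\alpha P(W)=\varphi(\alpha)$,
\[
V_2-V_1=\epsilon\varphi(\alpha)-\eta+O(\epsilon^2).
\]
So for small $\epsilon$ and $a\in\{1,2\}$, the number $V_a$ is strictly the largest of the three when $\alpha=\alpha_a$. Choose $\delta_a>0$ so that, for $\alpha=\alpha_a$, the number $\Lambda(W)/\delta_a^2$ lies strictly between the largest and the second largest. As $\epsilon\to0$, each $\delta_a$ tends to a positive limit, and
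\[
q=\frac{\epsilon(\delta_1+2\delta_2)}{1-W+3\epsilon}\to0 .
\]

\noindent\textbf{The network.}
All sizes are rounded to integers. Take cliques $Q_2$ of size $q\sqrt s$, $Q_1$ of size $s$, and $Q_0$ on the remaining agents. For $a=1,2$ choose disjoint sets
\[
U_a\subset Q_2,\quad |U_a|=a\epsilon\delta_a\sqrt s,\qquad J_a\subset Q_1,\quad |J_a|=(\delta_a-q)\sqrt s .
\]
This is possible when $3\epsilon<W$ and $q<\delta_1,\delta_2$. Join $U_a$ completely to $J_a$. Join a set $H\subset Q_0$ of size $\eta s$ completely to $Q_1\setminus J_1$. Members of $U_2\cup J_1$ use $\alpha_2$, and all other agents use $\alpha_1$.

This network is layered. Let $n\to\infty$ with $\epsilon$ fixed. Degrees in $U_a$ are asymptotic to $\delta_a\sqrt s$, so $w(U_a)\to a\epsilon$. The choice of $q$ gives $W_2\to W$. Also $W_1\to1/(1+\eta)$. We check the stability condition of Lemma~\ref{layer}.

\medskip\noindent\textbf{Links between $Q_1$ and $Q_0$.}
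Up to errors $O(\epsilon)+o(1)$, Lemma~\ref{layer} gives $nx_j=1+\alpha$ on $H$, $nx_j=1$ on $Q_0\setminus H$, and $n\tau_v=\kappa\alpha/(1-\alpha)$ on $Q_1$. By \eqref{kappa}, the last number lies strictly between $1$ and $1+\alpha$ for $\alpha=\alpha_1$, and exceeds $1+\alpha$ for $\alpha=\alpha_2$. So for small $\epsilon$, members of $Q_1\setminus J_1$ want exactly the links to $H$, and members of $J_1$ want none.

\medskip\noindent\textbf{Links between $Q_2$ and $Q_1$.}
By Lemma~\ref{layer}, $sx_j$ tends to $V_a$ on $J_a$, and to $V_0$ on the rest of $Q_1$. For $v\in U_a$ we have $s\tau_v\to\Lambda(W)/\delta_a^2$, so $v$ wants exactly the links to $J_a$. For the other members of $Q_2$ we have $s\tau_v\to\Lambda(W)/q^2$. For small $\epsilon$ this exceeds $V_0,V_1,V_2$, so they want no link to $Q_1$.

\medskip
The network is therefore an APSN for large $n$. Any choice of one agent from each of $U_1,J_1,J_2,U_2$ induces a four-cycle, and each of these sets has $\Theta(n^{1/4})$ members. \qed

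\end{document}
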